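\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\FL}{\mathcal F_L}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}

\title{Acceleration or Cycling: a Generic Dichotomy for Hessian-Damped
Inertial Schemes with Nonnegative Weights, and the Exact Threshold of IGAHD for $sL\le1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attouch, Chbani, Fadili and Riahi asked whether the parameter restriction in their
algorithm IGAHD is fundamental to acceleration. Adly enlarged the admissible region and
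asked how much of the spectral stability region another Lyapunov function could reach.
We study these questions for explicit inertial schemes with any fixed number of gradients
per step, viscous damping $\alpha/k$ with $\alpha\ge3$, nonnegative limiting gradient
weights and positive effective Hessian damping, in which each evaluation point uses the
preceding gradient. Outside a closed null set of coefficients, only two behaviors occur.
Either the scheme has a Lyapunov function with finite memory and converges at the rate
$O(k^{-2})$ on every $L$-smooth convex function with a minimizer, or it is attracted from
rest to a cycle on an $L$-smooth, strongly convex $C^\infty$ function. For almost every
such scheme, convergence therefore implies acceleration. For IGAHD with $0<s\le1/L$, we
prove that both properties are equivalent to
$$\beta L\sqrt s<2+\frac{sL}{2}.$$
This region lies strictly between Adly's Lyapunov region and the spectral region.
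\end{abstract}

\tableofcontents

%=====================================================
\section{Introduction}
%=====================================================
Inertial methods with Hessian-driven damping discretize dynamics of the type
$\ddot x+\frac\alpha t\dot x+\beta\nabla^2f(x)\dot x+\nabla f(x)=0$. The Hessian term is
realized by a difference of gradients or by an extrapolated evaluation point. The algorithm
IGAHD of Attouch, Chbani, Fadili and Riahi \cite{AFCR} uses both devices. For convex $f$ with
$L$-Lipschitz gradient, $\alpha\ge3$ and step size $s\le1/L$, they obtained the rate
$O(k^{-2})$ when $\beta<2\sqrt s$. Weak convergence for $\alpha>3$ followed in \cite{ACFR}.
They asked whether the restriction on $\beta$ is an artifact or is ``fundamental to
acceleration'' \cite[Remark~3]{AFCR}.

Adly \cite{Adly} showed that the same energy works when
$0<\beta L\sqrt s<1+\sqrt{1+sL(1-sL)}$. He also computed the larger region of spectral
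stability on quadratics, and asked whether a different Lyapunov function could recover part
or all of it. These questions involve three nested parameter sets: the one where a Lyapunov
proof exists, the one where the method is accelerated, and the one where it merely
converges. Each inclusion could a priori lose a large region.

We prove that the three sets agree up to a closed null set, for a class of multi-gradient
schemes with nonnegative weights and positive Hessian damping that contains IGAHD and
Nesterov's method (Theorem~\ref{thm:main}). Outside this null set, a single cycling
trajectory accounts for every failure of acceleration. For IGAHD with $sL\le1$ we compute
the common region exactly, including its boundary (Theorem~\ref{thm:igahd}). A further part
of the spectral region can be recovered, and on the rest the method fails already in
dimension one.

The closest earlier results concern time-invariant systems. Lyapunov inequalities and cycles
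have been searched for numerically \cite{LRP,GDT}, and robust cycles of the heavy-ball
method were constructed in \cite{GTD}. Kharitenko and Scherer \cite{KS} proved that the
O'Shea--Zames--Falb test is exact for dimension-uniform input--output stability.
Pokutta and Stellato \cite{PS}, and Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT1,PT2},
characterized exact linear rates by finite-lag certificates and mixtures of spirals. The
most general of these statements, \cite[Theorem~4.7]{PT2}, covers constant-coefficient
methods with one gradient per step at a fixed finite condition number. Our separation
argument is of the same kind as theirs.

Three difficulties are specific to the present setting. Without strong convexity, the
linear part of the limit scheme has a double eigenvalue $1$, so the obstruction given by
separation may have infinite velocity and need not be a trajectory. With several gradients
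per step, distinct stages may share a gradient, and the resulting equalities must be
respected when the obstruction is made periodic. Finally, an inequality for the undamped
limit scheme, whose energy has no evident sign, must be turned into the rate $O(k^{-2})$
down to $\alpha=3$.

Section~\ref{sec:setting} states the results. Section~\ref{sec:data} constructs the Lyapunov
function, and Section~\ref{sec:increment} derives the rates. Section~\ref{sec:cycles}
constructs the cycles. Section~\ref{sec:igahd} treats IGAHD, and Section~\ref{sec:scope}
records the limits of the results.

%=====================================================
\section{Setting and main results}\label{sec:setting}
%=====================================================
Let $\FL$ be the class of convex differentiable functions with $L$-Lipschitz gradient on
real Hilbert spaces. We write $x^\star$ for a minimizer and $f^\star=f(x^\star)$. For
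$d\in\R^m$ and vectors $g=(g^1,\dots,g^m)$, set $d\cdot g=\sum_id_ig^i$ and
$\norm g^2=\sum_i\norm{g^i}^2$.

A \emph{tableau} $T=(A,b,c,w)$ consists of a strictly lower triangular $m\times m$ matrix
$A$, with rows $A_i$, and vectors $b,c,w\in\R^m$. Given $\alpha\ge3$ and vectors
$w^{(k)}=w+O(1/k)$, consider the scheme of Runge--Kutta--Nystr\"om type
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
u_k^i&=x_k+c_iv_k-A_i\cdot g_k,\qquad g_k^i=\nabla f(u_k^i),\qquad 1\le i\le m,\\
x_{k+1}&=x_k+v_k-b\cdot g_k,\\
v_{k+1}&=\Bigl(1-\frac{\alpha}{k+1}\Bigr)v_k-w^{(k)}\cdot g_k,
\end{aligned}\right.\qquad k\ge1.
\end{equation}
It starts \emph{from rest} if $v_1=0$. It is \emph{sequential} if each evaluation point
depends on the preceding gradient, that is, $A_{i+1,i}\ne0$ for $i<m$ and
$b_m+c_1w_m^{(k)}\ne0$ for all $k$.

The \emph{limit scheme} is obtained by replacing the last line with
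$$v_{k+1}=v_k-\sigma_k,\qquad \sigma_k:=w\cdot g_k.$$
A \emph{cycle of $T$ for $L$} is a periodic trajectory of the limit scheme, on a function of
$\FL$ in finite dimension, whose gradients are not all zero.

Set $W=\sum_iw_i$, $B=\sum_ib_i$, $\gamma=B+w\cdot c-W$, and
$$\mathcal T:=\{T:\ w_i\ge0\text{ for all }i,\ W>0,\ \gamma>0\}.$$
On $f(x)=\mu x^2/2$, the limit scheme multiplies $(x,v)$ by a $2\times2$ matrix
$\mathsf M_T(\mu)$, with
$$\det\mathsf M_T(\mu)=1-\gamma\mu+O(\mu^2),\qquad
\det(\mathrm{Id}-\mathsf M_T(\mu))=W\mu+O(\mu^2),\qquad
\det(\mathrm{Id}+\mathsf M_T(\mu))=4+O(\mu).$$
Thus $\gamma$ is the effective Hessian damping. By the Jury criterion, $\mathsf M_T(\mu)$ is
Schur stable for $T\in\mathcal T$ and all small $\mu>0$.

Our main result divides $\mathcal T$ into an accelerating part and a cycling part.
Topological terms are relative to $\mathcal T$.

\begin{theorem}\label{thm:main}
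Fix $m\ge1$ and $L>0$. There are open sets $\mathcal A,\mathcal C\subset\mathcal T$ with
$\mathcal A=\mathcal T\setminus\overline{\mathcal C}$, such that
$\mathcal N:=\mathcal T\setminus(\mathcal A\cup\mathcal C)$ has Lebesgue measure zero and
the following holds for all $\alpha\ge3$ and $w^{(k)}=w+O(1/k)$.

\textup{(i)} Let $T\in\mathcal A$. The limit scheme has a Lyapunov function with finite
memory, of the form given in Proposition~\ref{prop:lyap}. There is $C$, depending only on
the scheme and $L$, such that for every $f\in\FL$ with a minimizer $x^\star$, every
trajectory of \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:rate}
\sup_{k\ge1}k^2\bigl(f(x_k)-f^\star+\norm{v_k}^2\bigr)+\sum_{k\ge1}k^2\norm{g_k}^2
\le C\bigl(\norm{x_1-x^\star}^2+\norm{v_1}^2\bigr).
\end{equation}
Moreover, $(x_k)$ converges weakly to a minimizer. If $f$ is strongly convex, it converges
geometrically in norm.

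\textup{(ii)} Let $T\in\mathcal C$, and suppose that \eqref{eq:scheme} is sequential. There
are a strongly convex $C^\infty$ function in $\FL$ on some $\R^d$ and a start from rest
whose trajectory converges to a cycle. In particular, $g_k\not\to0$. The same holds for all
nearby initial states.
\end{theorem}

A qualitative property thus yields a complexity bound.

\begin{corollary}
Consider a sequential scheme \eqref{eq:scheme} with $T\in\mathcal T\setminus\mathcal N$. If
$g_k\to0$ from rest on every strongly convex $C^\infty$ function of $\FL$ in finite
dimension, then all the conclusions of Theorem~\ref{thm:main}\textup{(i)} hold.
\end{corollary}

Nesterov's method corresponds to $m=1$, $c=1$ and $b=w=s$. IGAHD is the iteration
\begin{equation}\label{eq:igahd}
\begin{aligned}
y_k&=x_k+\Bigl(1-\frac\alpha k\Bigr)(x_k-x_{k-1})
-\beta\sqrt s\,\nabla f(x_k)+\beta\sqrt s\Bigl(1-\frac1k\Bigr)\nabla f(x_{k-1}),\\
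x_{k+1}&=y_k-s\nabla f(y_k).
\end{aligned}
\end{equation}
With $u_k^1=x_k$, $u_k^2=y_k$ and $v_k=y_k-x_k+\beta\sqrt s\,\nabla f(x_k)$, it is
\eqref{eq:scheme} for
$$A_{21}=\beta\sqrt s,\quad b=(\beta\sqrt s,s),\quad c=(0,1),\quad w=(0,s),\quad
w^{(k)}=w-\frac{\bigl((\alpha-1)\beta\sqrt s,\ \alpha s\bigr)}{k+1}.$$
Here $\gamma=\beta\sqrt s+s$. In the usual range of step sizes, this family has no
undecided parameters.

\begin{theorem}\label{thm:igahd}
Let $\alpha\ge3$, $0<s\le1/L$ and $\beta\ge0$. If
\begin{equation}\label{eq:threshold}
\beta L\sqrt s<2+\frac{sL}2,
\end{equation}
then IGAHD satisfies all the conclusions of Theorem~\ref{thm:main}\textup{(i)}. Otherwise,
there are $f\in\FL$ on $\R$, with a unique minimizer, and $x_0,x_1\in\R$ such that
$f(x_k)-f^\star\ge L/2$ for every $k\ge1$.
\end{theorem}

%=====================================================
\section{Stationary data and the Lyapunov function}\label{sec:data}
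%=====================================================
Every $f\in\FL$ satisfies
\begin{equation}\label{eq:interp}
I(u,u'):=f(u')-f(u)-\inner{\nabla f(u)}{u'-u}-\frac1{2L}\norm{\nabla f(u)-\nabla f(u')}^2\ge0.
\end{equation}
Conversely, finitely many points, gradients and values in $\R^d$ that satisfy
\eqref{eq:interp} for all ordered pairs come from a function of $\FL$
\cite[Theorem~4]{THG}.

We use the convention $\sum_{l=k}^{n-1}=-\sum_{l=n}^{k-1}$ for $n<k$. Summing the limit
scheme gives, for $n\in\Z$,
\begin{equation}\label{eq:diff}
\begin{gathered}
u^j_{k+n}-u^i_k=(n+c_j-c_i)v_k-\Gamma_{ijn}(g_{k+\cdot}),\\
\Gamma_{ijn}(g):=\sum_{l=0}^{n-1}\bigl[(n-1-l+c_j)w+b\bigr]\cdot g_l+A_j\cdot g_n-A_i\cdot g_0.
\end{gathered}
\end{equation}

A sequence $g=(g_k^i)_{k\in\Z}$ in a real Hilbert space is \emph{stationary} if
$R_{ij}(n):=\inner{g_k^i}{g_{k+n}^j}$ does not depend on $k$. Then $g_k^i=U^kg_0^i$ for an
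orthogonal operator $U$ on its closed span. A \emph{datum} is a triple $(g,P,F)$ with $g$
stationary and $P,F\in\R^m$. Its \emph{slacks} and its \emph{gain} are
\begin{align*}
S_{ij}(n)&:=F_j-F_i-(n+c_j-c_i)P_i+\inner{g_0^i}{\Gamma_{ijn}(g)}
-\frac1{2L}\norm{g_0^i-g_n^j}^2,\\
G&:=\tfrac12\norm{\sigma_0}^2-w\cdot P.
\end{align*}
The numbers $F_i$ and $P_i$ stand for $f(u_k^i)$ and $\inner{g_k^i}{v_k}$. Accordingly,
$S_{ij}(n)$ stands for $I(u_k^i,u_{k+n}^j)$, and $G$ for the increment of
$\frac12\norm{v_k}^2$. No velocity vector is required to exist.

A datum is \emph{$L$-admissible} if all its slacks are nonnegative. Slacks and gain are
linear in $(R,P,F)$. We add data by taking the orthogonal sum of the sequences and adding
$P$ and $F$, and we form positive multiples by scaling $(R,P,F)$.

The \emph{constant datum} has all $g_k^i$ equal to one unit vector, and
$$P_i=B+Wc_i-\tfrac W2,\qquad
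F_i=\tfrac W2c_i^2+\bigl(B-\tfrac W2\bigr)c_i-\textstyle\sum_jA_{ij}.$$
Substitution gives
\begin{equation}\label{eq:constant}
S_{ij}(n)=\tfrac W2(n+c_j-c_i)^2,\qquad G=-W\gamma.
\end{equation}

We define
$$\mathcal A:=\{T\in\mathcal T:\ \text{every $L$-admissible datum with $g\ne0$ has }G<0\}.$$
Normalize data by $\norm{g_0}=1$ and $F_1=0$. Lower bounds on $S_{ii}(\pm1)$ and $S_{ij}(0)$
then bound $P$ and $F$, locally uniformly in $T$. The normalized correlations $R$ form a
compact set for pointwise convergence. Passing to a limit of admissible data with $G\ge0$
shows that $\mathcal T\setminus\mathcal A$ is closed.

For an integer $M$, put
$$h_k:=\sum_iw_i\bigl(f(u_k^i)-f^\star\bigr),\qquad
r_k:=\Bigl(\sum_{|l|\le M}\norm{g_{k+l}}^2\Bigr)^{1/2},\qquad
\varrho_k:=r_k(\norm{v_k}+r_k).$$
Separation turns the definition of $\mathcal A$ into an inequality along all trajectories.

\begin{proposition}\label{prop:lyap}
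Let $T\in\mathcal A$. There are $M\ge1$, $\varepsilon>0$ and an expression
$$\Psi_k=\sum_{j}\sum_{|l|<M}\vartheta_{jl}\bigl(f(u^j_{k+l})-f^\star\bigr)+Q_k,$$
where $Q_k$ is a linear combination of the products $\inner{g^i_{k+l}}{g^j_{k+l'}}$ with
$|l|,|l'|<M$ and all coefficients depend only on $(T,L)$, with the following properties. For
$f\in\FL$ with a minimizer, the limit scheme satisfies
\begin{equation}\label{eq:lyap}
\Psi_{k+1}-\Psi_k+\tfrac12\norm{\sigma_k}^2-\inner{\sigma_k}{v_k}\le-\varepsilon\norm{g_k}^2.
\end{equation}
Thus $V_k:=\Psi_k+\frac12\norm{v_k}^2$ decreases by at least $\varepsilon\norm{g_k}^2$. For
large $k$, \eqref{eq:scheme} satisfies \eqref{eq:lyap} with an additional term
$O(\varrho_k/k)$. In both cases, $\Psi_k=h_k+O(\varrho_k)$.
\end{proposition}

\begin{proof}
By compactness, there is $n_0$ such that no normalized datum has $G\ge-1/n_0$ and
$S_{ij}(n)\ge-1/n_0$ for all $i,j$ and $|n|\le n_0$. Normalized data form a convex set.
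Separating its finite-dimensional image from this orthant gives nonnegative multipliers with
\begin{equation}\label{eq:cert}
\lambda_0G+\sum\lambda_{ijn}S_{ij}(n)\le-\varepsilon\norm{g_0}^2
\end{equation}
for all data with $g\ne0$. The constant datum shows that $\lambda_0>0$, so we take
$\lambda_0=1$. Since $P$ and $F$ are free, their coefficients vanish:
\begin{equation}\label{eq:balance}
\sum_{j,n}\lambda_{ijn}(n+c_j-c_i)=-w_i,\qquad
\sum_{j,n}\lambda_{ijn}=\sum_{j,n}\lambda_{jin}.
\end{equation}
In particular, $\sum n\lambda_{ijn}=-W$. Set
$\Phi_k=-\sum\lambda_{ijn}\sum_{l=0}^{n-1}(f(u^j_{k+l})-f^\star)$, whose coefficients add up
to $W$. By \eqref{eq:diff} and \eqref{eq:balance},
\begin{equation}\label{eq:identity}
\tfrac12\norm{\sigma_k}^2-\inner{\sigma_k}{v_k}+\sum\lambda_{ijn}I(u_k^i,u_{k+n}^j)
=\Phi_k-\Phi_{k+1}+\mathcal Q_k,
\end{equation}
where $\mathcal Q_k$ is a quadratic form in finitely many gradients. On stationary
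sequences it equals the left side of \eqref{eq:cert}.

Taking $g_k=e^{\ii k\theta}\xi$ with $\xi\in\mathbb C^m$ shows that the symbol of
$-\mathcal Q_k-\varepsilon\norm{g_k}^2$ is a positive semidefinite trigonometric matrix
polynomial. The matrix Fej\'er--Riesz theorem \cite{Ros} writes every such polynomial as
$E(e^{\ii\theta})^*E(e^{\ii\theta})$, with $E(z)=\sum_lE_lz^l$ a matrix polynomial. Hence
$\mathcal Q_k+\varepsilon\norm{g_k}^2+\norm{\sum_lE_lg_{k+l}}^2$, with the last norm taken in
the complexification, has zero symbol. It is therefore a combination of differences
$\inner{g^i_{k+l}}{g^j_{k+l+n}}-\inner{g^i_k}{g^j_{k+n}}$, and has the form $Q_k-Q_{k+1}$.
With $\Psi_k=\Phi_k+Q_k$ and $M$ large, \eqref{eq:interp} and \eqref{eq:identity} give
\eqref{eq:lyap}.

Along \eqref{eq:scheme}, formula \eqref{eq:diff} holds for $|n|\le M$ up to
$O((\norm{v_k}+r_k)/k)$. In \eqref{eq:identity} this error is paired with a gradient, which
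gives $O(\varrho_k/k)$. Finally, convexity gives $f(u^j_{k+l})-f(u^i_k)=O(\varrho_k)$ for
$|l|\le M$. Hence $\Psi_k=h_k+O(\varrho_k)$.
\end{proof}

%=====================================================
\section{The Lyapunov increment under vanishing damping}\label{sec:increment}
%=====================================================
In this section, $T\in\mathcal A$ and $f\in\FL$ has a minimizer. Since $Q_k$ and the
$\vartheta_{jl}$ may be negative, \eqref{eq:lyap} does not by itself exclude exponential
growth. A continuation argument does.

\begin{proposition}\label{prop:growth}
Every trajectory of \eqref{eq:scheme} satisfies $\limsup_k\norm{g_k}^{1/k}\le1$. If $f$ is
strongly convex, $(x_k,v_k)$ converges geometrically to $(x^\star,0)$.
\end{proposition}

\begin{proof}
Assume $x^\star=0$ and $f^\star=0$, and write $z=(x,v)$. Run the limit scheme from $z_0$ and
set $\mathcal V(z_0)=V_M+\varepsilon\sum_{l=0}^{M-1}\norm{g_l}^2$. Then
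$|\mathcal V(z)|\le C\norm z^2$ and
$\mathcal V(z_1)\le\mathcal V(z_0)-\varepsilon\norm{g_0}^2$. If $f$ is strongly convex, then
$\norm{u^1_k}\le C\norm{g_k}$. Since $u_0^1=x_0+c_1v_0$ and
$u^1_1-u^1_0=v_0+O(\norm{g_0})$, we obtain in this case
\begin{equation}\label{eq:observe}
\mathcal V(z_0)\ge\mathcal V(z_2)+\varepsilon'\norm{z_0}^2
\end{equation}
for some $\varepsilon'>0$ independent of $z_0$.

For general $f$, fix $0<\mu\le L$ with $\mathsf M_T(\mu)$ Schur stable. Let $\mathcal V_t$
correspond to $tf+(1-t)\frac\mu2\norm\cdot^2\in\FL$, for $t\in[0,1]$. It involves finitely
many steps, so $|\mathcal V_t(z)-\mathcal V_{t'}(z)|\le C|t-t'|\norm z^2$. The set of $t$ with
$\mathcal V_t\ge0$ everywhere is thus closed. It contains $0$, because $\mathcal V_0$
decreases along trajectories that tend to zero. If it contains $t<1$, then
\eqref{eq:observe} gives $\mathcal V_t\ge\varepsilon'\norm\cdot^2$, so it contains a
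neighborhood of $t$. Therefore $\mathcal V=\mathcal V_1\ge0$.

Because $\norm{\nabla f}^2\le2Lf$, the function $H(z)=\sqrt{f(x)}+\norm v$ is Lipschitz. For
both schemes, $\norm{g_k}\le CH(z_k)$ and $H(z_{k+1})\le CH(z_k)$. Along the limit scheme,
$\varepsilon\sum_k\norm{g_k}^2\le\mathcal V(z_0)\le CH(z_0)^2$, and $V_k\le CH(z_0)^2$ for
$k\ge M$. Since $V_k=h_k+\frac12\norm{v_k}^2+O(\varrho_k)$, it follows that
$H(z_n)\le C_1H(z_0)$, with $C_1$ independent of $n$ and $z_0$.

Started from the same state $z_k$, the two schemes differ after $n$ steps by at most
$C(n)H(z_k)/k$. Along \eqref{eq:scheme} we thus have $H(z_{k+n})\le2C_1H(z_k)$ for large $k$.
As $n$ is arbitrary, the first assertion follows. If $f$ is strongly convex,
\eqref{eq:observe} and $0\le\mathcal V\le C\norm\cdot^2$ give an $n$ with
$\norm{z_n}\le\frac14\norm{z_0}$ for the limit scheme. The same comparison gives
$\norm{z_{k+n}}\le\frac12\norm{z_k}$ along \eqref{eq:scheme} for large $k$.
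\end{proof}

We now put $\Psi_k$ in place of the objective residual in the energy of \cite{AFCR}.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Constants may depend on the trajectory until the last step. Set
$$\tau_k=\frac k{\alpha-1},\qquad p_k=x_k-x^\star+\tau_kv_k,\qquad
\mathcal E_k=\tau_{k-1}^2\Psi_k+\tfrac12\norm{p_k}^2.$$

\emph{The increment.} The velocity cancels in
$p_{k+1}-p_k=-(b+\tau_{k+1}w^{(k)})\cdot g_k=-\tau_k\sigma_k+O(\norm{g_k})$. Hence
\begin{align*}
\mathcal E_{k+1}-\mathcal E_k={}&
\tau_k^2\bigl(\Psi_{k+1}-\Psi_k+\tfrac12\norm{\sigma_k}^2-\inner{\sigma_k}{v_k}\bigr)
+(\tau_k^2-\tau_{k-1}^2)\Psi_k\\
&-\tau_k\inner{\sigma_k}{x_k-x^\star}+O\bigl(\norm{g_k}\norm{p_k}+k\norm{g_k}^2\bigr).
\end{align*}
Convexity and $w_i\ge0$ give $\inner{\sigma_k}{x_k-x^\star}\ge h_k-C\varrho_k$. Also
$\tau_k^2-\tau_{k-1}^2\le\tau_k$, because $\alpha\ge3$. For large $k$,
Proposition~\ref{prop:lyap} therefore yields
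\begin{equation}\label{eq:increment}
\mathcal E_{k+1}-\mathcal E_k\le-\varepsilon\tau_k^2\norm{g_k}^2
+Cr_k\bigl(\norm{p_k}+k\norm{v_k}+kr_k\bigr).
\end{equation}

\emph{Absorbing the errors.} Put
$$Z_k=\max_{l\le k}\norm{p_l},\qquad D_k=1+\sum_{l\le k+M}l^2\norm{g_l}^2,\qquad
\Delta_k=D_k-D_{k-2M-1}.$$
For large $k$, the right side of
\begin{equation}\label{eq:average}
x_{k+1}-x^\star=(1-\tau_k^{-1})(x_k-x^\star)+\tau_k^{-1}(p_k-\tau_k\,b\cdot g_k)
\end{equation}
is a convex combination. Hence $\norm{x_k-x^\star}+k\norm{v_k}\le C(Z_k+\sqrt{D_k})$.
Moreover, $kr_k\le C\sqrt{\Delta_k}$, and the Cauchy--Schwarz inequality gives
$\sum_{l=k_1}^kr_l\le C\sqrt{D_k/k_1}$. Sum \eqref{eq:increment} from a large index $k_1$ to
$k-1$ and use $\Psi_k=h_k+O(\varrho_k)$. With $\varepsilon_1=\varepsilon/(\alpha-1)^2$, we get
\begin{equation}\label{eq:bootstrap}
\tau_{k-1}^2h_k+\tfrac12\norm{p_k}^2+\varepsilon_1D_k
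\le C(k_1)+C\Bigl(\sqrt{D_k/k_1}+\sqrt{\Delta_k}\Bigr)\bigl(Z_k+\sqrt{D_k}\bigr),
\end{equation}
where the second constant does not depend on $k_1$.

First fix $k_1$, use $\Delta_k\le D_k$, and take maxima over the indices up to $k$. This
gives $Z_k\le C'\sqrt{D_k}$ for all $k$. Inserting this bound in \eqref{eq:bootstrap}, now
for arbitrary large $k_1$, gives
$$\varepsilon_1\le\frac{C(k_1)}{D_k}+C''\Bigl(k_1^{-1/2}+\sqrt{\Delta_k/D_k}\Bigr).$$
If $D_k\to\infty$, then $\liminf\Delta_k/D_k>0$, so $D_k$ grows exponentially. This
contradicts Proposition~\ref{prop:growth}. Thus $D_k$, $Z_k$, $\norm{x_k}$, $k\norm{v_k}$ and
$k^2h_k$ are bounded. Since $f(x_k)-f^\star\le C(h_k+\norm{v_k}^2+\norm{g_k}^2)$, the left
side of \eqref{eq:rate} is finite.

\emph{Weak convergence.} We follow \cite{JR,BFN}. The error in \eqref{eq:increment} is
summable and $\mathcal E_k$ is bounded, so $\mathcal E_k$ converges for each minimizer.
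Subtracting the energies of two minimizers $x^\star,x'$ shows that $\inner{p_k}{x^\star-x'}$
converges. By \eqref{eq:average}, $kg_k\to0$ and $\sum\tau_k^{-1}=\infty$, so does
$\inner{x_k}{x^\star-x'}$. All weak cluster points of the bounded sequence $(x_k)$ are
minimizers, so there is only one.

\emph{Uniformity.} Suppose that no constant works in \eqref{eq:rate}. By translation and
the scaling $f\mapsto t^2f(\cdot/t)$, there are examples $f_n$ with minimum $f_n(0)=0$,
squared initial norm at most $2^{-n}$, and left side at least $n$. Their orthogonal sum
belongs to $\FL$ and has a trajectory with infinite left side, a contradiction.
\end{proof}

%=====================================================
\section{Failure of dissipation and proof of the dichotomy}\label{sec:cycles}
%=====================================================
Throughout this section, $T\in\mathcal T$. Write
$$T_\eta=(A,b,c-\eta\mathbf1,w),\qquad T^\lambda=(\lambda A,\lambda b,c,\lambda w).$$
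The limit scheme of $T^\lambda$ on $f$ is that of $T$ on $\lambda f$. Call $T$
\emph{nonresonant} if $c_i-c_j\notin\Z$ for $i\ne j$.

Consider a datum. A bar denotes projection onto $\ker(U-\mathrm{Id})$, and
$\omega_i:=\inner{\bar g^i}{\bar\sigma}$. For nodes $a=(i,k)$ and $a'=(j,l)$, write
$g_a=g_k^i$, $t_a=k+c_i$, $n=l-k$ and $S_{aa'}=S_{ij}(n)$. The nodes are \emph{tied} if
$g_a=g_{a'}$, and their stages $i,j$ are then \emph{linked}. A stage is \emph{periodic} if
two distinct nodes of that stage are tied. Linkage is an equivalence relation, and linked
stages are both periodic or both aperiodic. Increasing $L$ strictly increases the slacks of
untied pairs and leaves the others unchanged.

Define
$$\pi_a(r)=P_i-\Bigl\langle g_a,\sum_{\ell=k}^{r-1}\sigma_\ell\Bigr\rangle,\qquad
\chi_{aa'}=\pi_{a'}(l)-\pi_a(l)=O(1+|n|).$$
Here $\pi_a(r)$ stands for $\inner{g_a}{v_r}$. For tied nodes,
$\chi_{aa'}=\pi_{a'}(r)-\pi_a(r)$ for every $r\in\Z$. By the definition of the slacks,
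\begin{equation}\label{eq:move}
\text{replacing each $(c_i,F_i)$ by $(c_i+\eta_i,\ F_i+\eta_iP_i)$ adds $\eta_j\chi_{aa'}$ to $S_{aa'}$.}
\end{equation}

Call a datum \emph{closed} if $U^N=\mathrm{Id}$ for some $N\ge1$ and there are $x_k=U^kx_0$,
$v_k=U^kv_0$ that satisfy the linear relations of the limit scheme, with
$P_i=\inner{g_0^i}{v_0}$. Its gain is zero. Its slacks are $N$-periodic in $n$, being the
expressions \eqref{eq:interp} for the finitely many triples $(u_k^i,g_k^i,F_i)$. By
interpolation, \emph{a closed admissible datum with $g\ne0$ gives a cycle}. Sums of closed
data are closed. Every periodic stationary $g$ with $\bar\sigma=0$ belongs to a closed
datum: solve $(\mathrm{Id}-U)v_0=\sigma_0$ with $\bar v_0=b\cdot\bar g$, and then
$(U-\mathrm{Id})x_0=v_0-b\cdot g_0$.

We treat separately the data that satisfy
\begin{equation}\label{eq:special}
\bar\sigma=0,\quad\text{and every stage with $w_i>0$ is periodic.}
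\end{equation}
For all other data, a nonnegative gain can be made positive.

\begin{proposition}\label{prop:gain}
Suppose that $T$ has an $L$-admissible datum with $G\ge0$ for which \eqref{eq:special}
fails, and let $L'>L$. For all small $\eta>0$, $T_\eta$ has an $L'$-admissible datum with
$G>0$.
\end{proposition}

\begin{proof}
Put $\nu_i=\omega_i$ for periodic stages and $\nu_i=\omega_i+1$ for the others. Linked stages
have the same $\nu_i$. Since $w\cdot\omega=\norm{\bar\sigma}^2$, we have $w\cdot\nu>0$.

On tied pairs, $\chi_{aa'}-\nu_i(t_{a'}-t_a)$ is shift-invariant and additive along chains.
It vanishes when $i=j$. Indeed, if also $n\ne0$, then $g^i$ is $n$-periodic and
$\chi_{aa'}=\sum_{\ell=0}^{n-1}\inner{g^i_{-\ell}}{\sigma_0}=n\omega_i$. It therefore depends
only on $(i,j)$, and equals $\psi_j-\psi_i$ for some $\psi\in\R^m$.

Replace $(c,P,F)$ by $(c-\eta\mathbf1,\ P-\eta\nu,\ F-\eta P+\eta\psi)$. By \eqref{eq:move},
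tied slacks are unchanged and the others change by $O(\eta(1+|n|))$. The gain increases by
$\eta\,w\cdot\nu$. Add $\kappa\eta$ times the constant datum of $T_\eta$, where
$0<\kappa W\gamma<w\cdot\nu$. By \eqref{eq:constant}, the gain is positive, and all slacks with
$|n|\ge n_0$ are nonnegative, for some $n_0$ independent of $\eta$. The finitely many untied
slacks with $|n|<n_0$ were positive for $L'$, and remain so for small $\eta$.
\end{proof}

A positive gain can be exchanged for slack that grows quadratically with the lag. This
leaves room to close the datum by a slow rotation.

\begin{proposition}\label{prop:slow}
Suppose that $T$ has an $L$-admissible datum with $G>0$. If $T$ is nonresonant, it has a
cycle for $L$. In general, for each $L'>L$, tableaux arbitrarily close to $T$ have a cycle
for $L'$.
\end{proposition}

\begin{proof}
Let $T$ be nonresonant. Add the multiple of the constant datum that makes $G=0$. For some
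$\epsilon>0$,
\begin{equation}\label{eq:quadratic}
S_{ij}(n)\ge\epsilon(1+n^2)\qquad\text{whenever }(j,n)\ne(i,0).
\end{equation}

\emph{The oscillating part.} Write $g=\bar g\oplus\tilde g$. By the spectral theorem, the
correlation of $\tilde g$ is $\int_{[-\pi,\pi]}e^{\ii l\theta}\,d\mathsf m(\theta)$, for a
conjugate-symmetric positive semidefinite matrix measure with no atom at $0$. Its
contribution to $S_{ij}(n)/(1+n^2)$ is the integral of a continuous kernel. These kernels
are uniformly bounded. On $|\theta|\ge\theta_0>0$ they are $O(1/|n|)$, by summation by
parts, and hence equicontinuous. In particular $S_{ij}(n)/n^2\to\omega_i/2$, so every
$\omega_i$ is positive.

Delete the mass in a small interval around $0$, and move the rest symmetrically to nearby
nonzero multiples of $2\pi/p$, with $p$ large. This changes all the $S_{ij}(n)/(1+n^2)$ by a
uniformly small amount. A small change of $P$ restores $G=0$. We may thus assume
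\eqref{eq:quadratic}, with a smaller $\epsilon$, and that $\tilde g$ is periodic with mean
zero. The datum is then the sum of a closed datum $(\tilde g,\tilde P,F)$ and a datum
$(\bar g,P^0,0)$ with $w\cdot P^0=\frac12\norm{\bar\sigma}^2$.

\emph{The constant part.} Let $\theta=2\pi/N$, where $N$ is a large multiple of $p$. In the
complexified span of the $\bar g^i$, regarded as a real space, put
$$\xi^i=\bar g^i+2\ii\tan(\theta/2)\,\frac{P_i^0-\omega_i/2}{\norm{\bar\sigma}^2}\,\bar\sigma .$$
Then $w\cdot\xi=\bar\sigma$. The sequence $e^{\ii k\theta}\xi$ is closed up by
$$v_0=\frac{\bar\sigma}{1-e^{\ii\theta}}=\frac{1+\ii\cot(\theta/2)}2\,\bar\sigma,\qquad
x_0=\frac{v_0-b\cdot\xi}{e^{\ii\theta}-1},$$
and $\inner{\xi^i}{v_0}=P_i^0$. Replacing $\bar g$ by this sequence therefore gives a closed
datum with the same $P$ and $F$. Each fixed slack tends to its former value as $N\to\infty$.

In the new component, $u_0^j=\theta^{-2}\bar\sigma+O(\theta^{-1})$,
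$\xi^i=\bar g^i+O(\theta)$ and $\inner{\xi^i}{u_0^i-u_0^j}=O(1)$. For $|n|\le N/2$, it follows
that
$$\inner{\xi^i}{u_0^i-u_n^j}=\omega_i\frac{1-\cos n\theta}{\theta^2}+O(1+|n|)
\ge\frac{2\omega_i}{\pi^2}n^2-C(1+|n|).$$
All other terms of the slack are bounded uniformly in $n$ and $N$. Thus the slacks with
$n_0\le|n|\le N/2$ are positive, for some $n_0$ independent of $N$. Those with $|n|<n_0$ are
nonnegative for large $N$, by \eqref{eq:quadratic}. This gives a cycle.

\emph{Resonant tableaux.} Add a small multiple of the constant datum, keeping $G>0$, and
replace $L$ by $L'$. Then $S_{aa'}\ge\epsilon(1+n^2)$ except for tied pairs with
$t_a=t_{a'}$. For such pairs, the choice $r=\lfloor t_a\rfloor$ gives
$\chi_{aa'}=\kappa_j-\kappa_i$, where $\kappa_i=\pi_{(i,0)}(\lfloor c_i\rfloor)$. Choose
distinct reals $d_i$ with $d_i<d_j$ whenever $\kappa_i<\kappa_j$, and a convex function
$h$ on $\R$ with $d_i\in\partial h(\kappa_i)$. Replace $(c_i,F_i)$ by
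$(c_i+\eta d_i,\ F_i+\eta d_iP_i-\eta h(\kappa_i))$. By \eqref{eq:move}, the exceptional slacks
increase by
$$\eta\bigl(h(\kappa_i)-h(\kappa_j)-d_j(\kappa_i-\kappa_j)\bigr)\ge0.$$
For small $\eta>0$, the other slacks stay positive, the gain is unchanged, and the tableau is
nonresonant. The first part applies.
\end{proof}

Under \eqref{eq:special} there may be no gain to exchange. We use averages of the existing
slacks instead.

\begin{proposition}\label{prop:taper}
If $T$ has an $L$-admissible datum with $g\ne0$ satisfying \eqref{eq:special}, then $T$ has a
cycle for every $L'>L$.
\end{proposition}

\begin{proof}
Let $p$ be a common period of the periodic stages. Write $g=g'\oplus g''$, where $g'$ is the
projection onto $\ker(U^p-\mathrm{Id})$. The component $g''$ vanishes exactly on the periodic
stages, so $w\cdot g''=0$. Let $R''$ be its correlation, and let $(g',P',F)$ be closed. Then
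$$S_{ij}(n)=\Pi_{ij}(n)+K_i(n)+J_{ij}(n)-(n+c_j-c_i)(P_i-P_i'),$$
where $\Pi_{ij}$ is $p$-periodic and
$$K_i(n)=\sum_{l=0}^{n-1}(R''(l)b)_i,\qquad
J_{ij}(n)=(R''(n)A^{\mathsf T})_{ij}+\tfrac1LR''_{ij}(n).$$
The mean ergodic theorem for $U^p$ shows that
\begin{equation}\label{eq:ergodic}
\text{the sum of $R''(l)$ over $l$ between $0$ and $n$ in any residue class modulo $p$ is $o(|n|)$.}
\end{equation}
Thus $K_i(n)=o(|n|)$, and letting $n\to\pm\infty$ gives $P=P'$.

\emph{Truncation.} Choose a representative $i_0$ in each class of linked stages. For
aperiodic $i$, there is a unique integer $d_i$ with $g_k^i=g_{k+d_i}^{i_0}$. For periodic
$i$, put $d_i=0$. Let $M$ be a large integer, $\phi(l)=(1-|l|/M)_+$, and
$e_k=M^{-1/2}\mathbf1_{[k,k+M)}\in\ell^2(\Z)$. Replace $(g'')_k^i$ by
$(g'')_k^i\otimes e_{k+d_i}$. All ties are preserved, and $R''$ becomes the finitely supported
correlation $\hat R_{ij}(l)=\phi(l+d_j-d_i)R''_{ij}(l)$. Hats denote the new quantities, and
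``tied'' refers to the original datum. With $n_*=\min(|n|,M)$, we claim that
\begin{equation}\label{eq:taper}
\hat S_{ij}(n)\ge-\varphi(n_*)/M,
\end{equation}
for a function $\varphi(t)=o(t)$ independent of $M$.

Let $n\ge0$ and omit $i,j$. For a fixed $d$, the difference $\phi(l+d)-\phi(l)$ is $O(1/M)$.
Apart from boundedly many $l\ge0$, it equals $-d/M$ for $l<M$ and $0$ for $l\ge M$. By
\eqref{eq:ergodic}, dropping the shifts $d_j-d_i$ thus causes an error allowed by
\eqref{eq:taper}. Without the shifts, summation by parts gives the slack
$$\phi(n)S(n)+\frac1M\sum_{l=1}^{n_*}\bigl(\Pi(n)+K(l)\bigr).$$
Let $l'\in[l,l+p)$ be congruent to $n$ modulo $p$. Then
$\Pi(n)+K(l)=S(l')-J(l')-(K(l')-K(l))$. The first term is nonnegative, and the other two
sum to $o(n_*)$ by \eqref{eq:ergodic}. For $n<0$ the argument is the same, with the sum over
$-n_*<l\le0$. This proves \eqref{eq:taper}.

From now on, compute slacks with $L'$. If $i$ is periodic, $\hat S_{ij}=S_{ij}$ takes
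finitely many values, which are positive on untied pairs. If $i$ is aperiodic, then
$$\norm{\hat g_0^i-\hat g_n^j}^2\ge\bigl(1-\phi(n+d_j-d_i)\bigr)R''_{ii}(0),\qquad R''_{ii}(0)>0.$$
With \eqref{eq:taper}, this gives $M\hat S_{ij}(n)\ge\epsilon n_*$ for large $n_*$, with
$\epsilon>0$ and the threshold on $n_*$ independent of $M$. For each fixed $n$, we have
$\hat S_{ij}(n)=S_{ij}(n)+O(1/M)$, and only finitely many lags are tied. Consequently,
\begin{equation}\label{eq:margin}
M\inf_{\text{untied}}\hat S_{aa'}\to+\infty\quad(M\to\infty),\qquad
\inf_{\text{tied}}\hat S_{aa'}\ge-C/M.
\end{equation}

\emph{Periodization.} Fix $M$ large, and let $N$ be a much larger multiple of $p$. Replace
$\hat R(l)$ by $\sum_{r\in\Z}\hat R(l+rN)$. This is the correlation of an $N$-periodic
sequence, since its discrete Fourier transform samples that of $\hat R$. Ties are again
preserved. This component has $\sigma=0$. It is closed up by a constant velocity, which
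contributes $(\hat K_i(+\infty)-\hat K_i(-\infty))/N$ to $P_i$.

In the resulting closed datum, slacks with periodic $i$ are unchanged. Let $i$ be aperiodic
and $0\le n\le N/2$. Up to $O(1/N)$, the new slack is $\hat S_{ij}(n)$ if $n\le2M$, and
$$\Bigl(1-\frac nN\Bigr)\hat S_{ij}(n)+\frac nN\hat S_{ij}(n-N)$$
otherwise. The latter is an average of two untied slacks. Negative $n$ are treated
symmetrically. Thus \eqref{eq:margin} persists if $N$ is large enough in terms of $M$.

\emph{Restoring the tied inequalities.} In a closed datum, a tied slack equals
$\psi_j-\psi_i$, where $\psi_i=F_i-\inner{g_0^i}{u_0^i}$. Applying \eqref{eq:margin} in both
orders gives $|\psi_i-\psi_{i_0}|\le C/M$. Subtract $\psi_i-\psi_{i_0}$ from $F_i$. All tied
slacks become zero, and the others stay positive for large $M$. The datum is now closed and
$L'$-admissible.
\end{proof}

Define $\mathcal C$ as the set of $T\in\mathcal T$ that have a cycle on a strongly convex
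$C^\infty$ function $f$ with $\sup\norm{\nabla^2f}<L$, such that
$\nabla^2f=\mu\,\mathrm{Id}$ near all its evaluation points and $\mathsf M_T(\mu)$ is Schur
stable. Near such a cycle, the limit scheme is affine, with linear part $\mathsf M_T(\mu)$
and periodic forcing. Its periodic solution depends continuously on $T$, so $\mathcal C$ is
open. Also, $T\in\mathcal C$ implies $T^\lambda\in\mathcal C$ for $\lambda\ge1$.

Every cycle can be given this form at an arbitrarily small cost in the Lipschitz constant.

\begin{proposition}\label{prop:stabilize}
If $T$ has a cycle for $L'$, then $T^\lambda\in\mathcal C$ for every $\lambda>L'/L$.
\end{proposition}

\begin{proof}
Let $N$ be the period, and translate so that $\sum_{k=0}^{N-1}w\cdot u_k=0$. With
$H_a=\inner{g_a}{u_a}-f(u_a)$, inequality \eqref{eq:interp} reads
$$H_a-H_{a'}-\inner{u_{a'}}{g_a-g_{a'}}\ge\frac1{2L'}\norm{g_a-g_{a'}}^2.$$
Fix $L_1\in(L',\lambda L)$. With $L_1$ in place of $L'$, these inequalities survive small
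displacements of the points, the $g_a$ and $H_a$ being fixed. Interpolate at the vertices of
a small cube around each $u_a$. The set where a convex function has a given gradient is
convex, so the interpolant has gradient $g_a$ on that cube. Mollification gives a
$C^\infty$ function $f_0\in\mathcal F_{L_1}$ with $\nabla f_0=g_a$ near $u_a$.

Consider $f_0+\frac\mu2\norm\cdot^2$. A trajectory that stays near the cycle is
$N$-periodic exactly when $x_N=x_0$ and $\sum_{k=0}^{N-1}w\cdot u_k=0$. This is an affine
system in $(x_0,v_0)$ whose coefficients are continuous in $\mu$. At $\mu=0$, the original
cycle solves it, and its linear part $(x_0,v_0)\mapsto(Nv_0,\ NWx_0+\text{const}\cdot v_0)$
is invertible. For small $\mu>0$ we obtain a nearby cycle, with $\mathsf M_T(\mu)$ Schur stable
and $L_1+\mu<\lambda L$. Dividing the function by $\lambda$ concludes.
\end{proof}

We can now assemble these constructions.

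\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
\emph{The two open sets.} Proposition~\ref{prop:lyap} excludes cycles on strongly convex
functions of $\FL$ when $T\in\mathcal A$. Hence $\mathcal A\cap\overline{\mathcal C}=\varnothing$.
If $T\notin\mathcal A$, there is an admissible datum with $g\ne0$ and $G\ge0$.
Propositions~\ref{prop:gain}--\ref{prop:stabilize}, with Lipschitz constants close to $L$,
give $T\in\overline{\mathcal C}$.

\emph{The exceptional set.} The same propositions and the openness of $\mathcal C$ give
more. If $T\notin\mathcal A$ is nonresonant and $\lambda>1$, then
$T^\lambda_\eta\in\mathcal C$ for all small $\eta>0$. Now fix any nonresonant $T$ and let
$\eta$ vary in $\R$. Suppose that $T_\eta^{\lambda_1},T_\eta^{\lambda_2}\in\mathcal N$ with
$\lambda_1<\lambda_2$, and pick a rational $\lambda$ between them. Then
$T^\lambda_\eta\notin\mathcal C$, whereas $T^\lambda_{\eta'}\in\mathcal C$ for all $\eta'$ in
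an open interval with left endpoint $\eta$. For fixed $\lambda$ these intervals are
disjoint. So, apart from countably many $\eta$, at most one $\lambda>0$ has
$T_\eta^\lambda\in\mathcal N$. Each tableau of $\mathcal T$ is uniquely $T_\eta^\lambda$ with
$T$ normalized by $W=\gamma=1$, and resonant tableaux form a null set. Fubini's theorem shows
that $\mathcal N$ is null.

\emph{Proof of \textup{(ii)}.} Take $f$ and a cycle from the definition of $\mathcal C$. Near
the cycle, the deviation $\Delta z_k$ of a trajectory of \eqref{eq:scheme} satisfies
$\Delta z_{k+1}=\mathsf M_T(\mu)\Delta z_k+O(1/k)$. Use a norm in which $\mathsf M_T(\mu)$
contracts. There are then $k_1\ge2$ and a fixed radius such that every trajectory within that
radius of the cycle at some time $k\ge k_1$ converges to it. Enlarge $k_1$ so that
$w^{(k_1-1)}\ne0$.

Call the nodes with $k<k_1$ early. Starting from rest, prescribe zero gradients at all early
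nodes except one in step $k_1-1$. Choose that gradient and $x_1$ so that $(x_{k_1},v_{k_1})$
is the state of the cycle. Continue with the gradients of $f$. This gives bounded points
$u_a$ and gradients $g_a$.

To realize the early gradients, we add a coordinate, as in \cite{PT1}. Run
\eqref{eq:scheme} on $\mu'\zeta^2/2$ from $(1,0)$, with evaluation points $\zeta_a$. Since the
scheme is sequential, these are polynomials in $\mu'$ of successive degrees $0,1,2,\dots$
We can thus choose a small $\mu'>0$ for which they are distinct and nonzero. They tend to
zero, by Schur stability of $\mathsf M_T(\mu')$. Take $\psi\in C_c^\infty(\R^d\times\R)$ with
$\psi(x,\zeta)=\inner{g_a-\nabla f(u_a)}{x}$ near $(0,\zeta_a)$ for each early $a$, and
$\psi=0$ near $(0,0)$ and all other points $(0,\zeta_a)$. Set
$$\tilde f(x,\zeta)=f(x)+\tfrac{\mu'}2\zeta^2+t\,\psi(x/t,\zeta/t).$$
The last term has Hessian $O(1/t)$. For large $t$, the function $\tilde f$ is strongly convex,
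belongs to $\FL$, and has gradient $(g_a,\mu't\zeta_a)$ at every $(u_a,t\zeta_a)$. These
points form a trajectory from rest that converges to a cycle of $\tilde f$. That cycle also
attracts a fixed neighborhood at all large times. Continuity in the initial state gives the
last assertion.
\end{proof}

%=====================================================
\section{Comparison of the parameter regions for IGAHD}\label{sec:igahd}
%=====================================================
As in \cite{Adly}, put $q=sL\in(0,1]$ and $\delta=\beta L\sqrt s$. Dividing $f$ by $L$, we
may assume $L=1$. The next two subsections prove Theorem~\ref{thm:igahd}.

\subsection{Dissipation below the threshold}
Take an admissible datum with $g\ne0$. Write $X=g_0^1$, $X'=g_1^1$ and $Y=g_0^2$, so that
$\norm{X'}=\norm X$. Then $G=\frac{q^2}2\norm Y^2-qP_2$, and
\begin{align*}
S_{21}(0)&=F_1-F_2+P_2-\delta\inner XY-\tfrac12\norm{X-Y}^2,\\
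S_{12}(-1)&=F_2-F_1-q\inner{X'}Y-\tfrac12\norm{X'-Y}^2,\\
S_{11}(1)+S_{11}(-1)&=\bigl(\tfrac\delta2-1\bigr)\norm{X-X'}^2+q\inner XY.
\end{align*}
Adding the first two slacks to $G/q$ gives
\begin{equation}\label{eq:igahd-gain}
G/q\le-\norm X^2-\bigl(1-\tfrac q2\bigr)\norm Y^2-(\delta-1)\inner XY+(1-q)\inner{X'}Y.
\end{equation}
If $0\le\delta\le2$, the cross terms are at most $(2-q)\norm X\norm Y$. Hence
$$G/q\le-\tfrac q2\norm X^2-\bigl(1-\tfrac q2\bigr)(\norm X-\norm Y)^2<0.$$
If $2<\delta<2+q/2$, add $\frac12(S_{11}(1)+S_{11}(-1))$ to the right side of
\eqref{eq:igahd-gain}. Since $\norm{X-X'}^2\le4\norm X^2$ and $|\delta-1-q/2|\le1$,
$$G/q\le-\bigl(2+\tfrac q2-\delta\bigr)\norm X^2-\bigl(1-\tfrac q2\bigr)(\norm X-\norm Y)^2<0.$$
Under \eqref{eq:threshold}, the tableau therefore belongs to $\mathcal A$.

\subsection{Nonconvergence at and above the threshold}
Let $E:=\delta-q/2\ge2$ and $\Lambda:=\alpha E-\delta>0$. Take the Huber function
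$f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise. Define $\rho_0=-1/(\alpha-1)$,
$\rho_1=0$ and
\begin{equation}\label{eq:rho}
k\rho_{k+1}=1-(k+1-\alpha)\rho_k,\qquad k\ge1.
\end{equation}
This identity also holds for $k=0$.

We claim that $\rho_k\ge0$ for $k\ge1$. Let $K=\lfloor\alpha-1\rfloor$. The claim is clear
for $k\le K+1$, and
$$\rho_{K+1}=\sum_{j=1}^K\frac1j\prod_{l=j+1}^K\frac{\alpha-1-l}{l}
\le\sum_{j=1}^K\frac1{j\binom Kj}\le1.$$
Thus $(k+1-\alpha)\rho_k\in[0,1]$ for $k=K+1$. If this holds for some $k\ge K+1$, then
$0\le\rho_{k+1}\le1/k$. Since $0<k+2-\alpha\le k$, it holds for $k+1$, which proves the claim.

Set $\ell_k=(E+\Lambda\rho_k)/2$, $x_k=(-1)^k\ell_k$ and $y_k=(-1)^{k+1}(\ell_{k+1}+q)$. For
$k\ge1$ we have $\ell_k\ge1$, so $f'(x_k)=(-1)^k$ and $f'(y_k)=(-1)^{k+1}$. The second line of
\eqref{eq:igahd} holds. In the first line, the coefficient of $f'(x_0)$ is zero, and for
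every $k\ge1$ the line reduces to
$$\ell_{k+1}+\ell_k+\Bigl(1-\frac\alpha k\Bigr)(\ell_k+\ell_{k-1})=2E-\frac\delta k.$$
Equivalently, $k(\rho_{k+1}+\rho_k)+(k-\alpha)(\rho_k+\rho_{k-1})=2$. This is the sum of
\eqref{eq:rho} at $k$ and $k-1$. Hence $(x_k)$ is an IGAHD trajectory with $f(x_k)\ge1/2$ for
all $k\ge1$. This completes the proof of Theorem~\ref{thm:igahd}.\qed

\subsection{The four regions}
\begin{center}
\begin{tabular}{lcc}
\toprule
Region & Strict upper bound on $\delta$ & Value at $q=1$\\
\midrule
Original \cite{AFCR} & $2q$ & $2$\\
Refined \cite{Adly} & $1+\sqrt{1+q-q^2}$ & $2$\\
Exact (Theorem~\ref{thm:igahd}) & $2+q/2$ & $5/2$\\
Spectral \cite{Adly} & $2+\frac{q}{2(1-q)}$ if $q\le\frac23$, \ $\frac92q$ if $q\ge\frac23$ & $9/2$\\
\bottomrule
\end{tabular}
\end{center}
Since $(1+q/2)^2>1+q-q^2$, the exact bound exceeds the refined one for every $q\in(0,1]$. It
is strictly below the spectral bound. Between these last two bounds, IGAHD converges on all
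finite-dimensional convex quadratics in $\FL$ with a minimizer \cite{Adly}, but fails on the
Huber function. No Lyapunov function can prove convergence on $\FL$ there.

%=====================================================
\section{Boundary cases and scope}\label{sec:scope}
%=====================================================
\paragraph{The exceptional set.}
Theorem~\ref{thm:main} does not decide convergence for $T\in\mathcal N$. It shows that such
tableaux are limits of cycling ones. A lower-dimensional family may meet $\mathcal N$ in a
large set, so the measure statement does not restrict automatically to subfamilies. For
IGAHD, Theorem~\ref{thm:igahd} settles all parameters with $sL\le1$. No formula is claimed
for longer steps.

\paragraph{The hypotheses.}
For $\gamma<0$, the limit scheme is unstable on quadratics of small curvature. The case
$\gamma=0$, which contains the heavy-ball method, is not treated. Neither are negative
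limiting weights. The sequential condition is used only to reach the cycle from rest at
$k=1$. Without it, the cycle still attracts trajectories started near it at a large index.

\paragraph{Constants and dimension.}
The memory $M$ and the constant in \eqref{eq:rate} are not explicit in general, and no
uniformity in the tableau is claimed. The dimension and period of the cycles may be large.
The dichotomy concerns all finite dimensions together.

\paragraph{Attribution.}
The shape of $\mathcal E_k$ comes from \cite{AFCR}, and the benefit of the exact coefficient
in \eqref{eq:interp} for IGAHD was shown in \cite{Adly}. The continuation in
Proposition~\ref{prop:growth} adapts the homotopy method of \cite{MR}. Smooth, locally
quadratic realizations of cycles appear in \cite{GTD}.

%=====================================================
\section{Conclusion}
%=====================================================
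For almost every sequential scheme with tableau in $\mathcal T$, convergence on $\FL$,
acceleration on $\FL$, and the existence of a Lyapunov function as in
Proposition~\ref{prop:lyap} are equivalent. In this class, acceleration generically requires
no parameter restriction beyond what convergence already requires. For IGAHD with $sL\le1$,
that restriction is exactly $\beta L\sqrt s<2+sL/2$.

Two questions remain open here: which rates can occur on $\mathcal N$, and whether the
dichotomy survives negative weights.

\end{document}
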